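# STRONG IDENTIFICATION OF RECURSIVE FUNCTIONS: A SHORT PROOF OF THE BLUM–BLUM THEOREM

Claude

*Autonomous unpublished manuscript*

Suppose a proposed law is tested by running it as a program and comparing its outputs with the data. A wrong answer disposes of the law. Silence is harder to judge, since the program may be looping or may merely be slow. L. Blum and M. Blum proposed to let the running times of rival programs decide how long to wait. Their main theorem [1, Theorem 4] concerns machines that never settle on a wrong program for a total recursive function. It says that such a machine can identify a set of total recursive functions exactly when each member has a fastest program, in a precise sense, modulo one fixed recursive operator that preserves total recursiveness.

This paper gives a short proof of both halves of that theorem, with their uniformity, for every acceptable Gödel numbering and every complexity measure. We keep Gold's method of enumeration [4] and the Blums' idea of patching one program with another. The new step is in the first half, where the main difficulty lies. In [1] the patch is made by a program that inspects its own running time through the recursion theorem. Here the patch ends when an unrelated computation halts, and the unsolvability of the halting problem shows that some such patch will do.

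## 1. Introduction

We write N for the natural numbers and R for the set of total recursive functions. Fix an acceptable Gödel numbering $(\phi_i)$ and a complexity measure $(\Phi_i)$ [3]. Thus $\Phi_i(x)$ is defined exactly when $\phi_i(x)$ is, and the relation $\Phi_i(x)=t$ is decidable. In comparisons, an undefined $\Phi_i(x)$ counts as $\infty$. Program $i$ *yields $z$ at $x$ within $t$ steps* if $\Phi_i(x)\le t$ and $\phi_i(x)=z$. This relation is also decidable.

An *enumeration* of a partial function $f$ is an infinite sequence that lists exactly the pairs $(x,f(x))$, in any order, with repetitions and blanks $*$ allowed. An *inductive inference machine* M is an algorithm that reads such a sequence on request and occasionally outputs a number. It *converges to $i$* if at some time it outputs $i$ and afterwards outputs no other number. It *can identify* $f\in R$ if on every enumeration of $f$ it converges to an index for $f$.

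M is *strong on R* if it can identify each $f\in R$ on some enumeration of which it converges. (The later literature says *reliable*.) M is *order independent* if, for each partial function, neither convergence nor the limit depends on the enumeration. Order independence is a standing convention in [1]. The machine we construct has this property, and we do not require it of the machines we are given.

Besides the universal function and the s-m-n theorem [8], we use two standard facts.

**Halting.** Let $K=\{n\mid \Phi_n(n)<\infty\}$. *A recursively enumerable set W that contains the complement of K also contains a member of K.* Indeed, let $W$ be the domain of $\phi_n$, so that $n\in W$ iff $n\in K$. Then $n\notin K$ is impossible, so $n$ lies in both sets.

**Padding** [7]. *There is a recursive function $p$ with $\phi_{p(i,k)}=\phi_i$ and $p(i,k)\ge k$ for all $i,k$.* This is needed only in the second half of the theorem.

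## 2. Strong Identification on R

A *recursive operator* $\mathcal O$ is given by an algorithm that reads $g(0),g(1),\ldots$ as it needs them and prints $\mathcal O(g,0),\mathcal O(g,1),\ldots$. It *maps R into R* if all these values are defined whenever $g\in R$. It is *general recursive* if they are defined for every total $g$.

**Definition** [1]. An index $i$ for $f\in R$ is a *compression index* for $f$ with respect to $\mathcal O$ if

$$\Phi_i(x)\le \mathcal O(\Phi_e,\max\{i,e,x\})\quad\text{for every index } e \text{ for } f \text{ and every } x.$$

A function that has a compression index is *everywhere $\mathcal O$-compressed*.

So every program for $f$ sets a deadline for a compression index $i$. The trouble is that a machine cannot check that a rival program $j$ computes $f$. It can, however, check $j$ on a finite initial segment. The program that follows $j$ on that segment and $i$ beyond it is correct if $i$ is, so its deadline can safely be enforced. What has to be shown is that some program of this kind still produces a deadline when $i$ is wrong.

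**Theorem** (L. Blum and M. Blum).

1. *From a recursive operator $\mathcal O$ that maps R into R, one can effectively construct an order independent machine M that is strong on R and can identify every everywhere $\mathcal O$-compressed $f\in R$.*

2. *From a machine M that is strong on R, one can effectively construct a general recursive operator $\mathcal O$ (which therefore maps R into R) such that every $f\in R$ that M can identify is everywhere $\mathcal O$-compressed.*

**Proof**

**1.** The s-m-n theorem gives a recursive function $s$ with

$$\phi_{s(i,j,n)}(y)=\begin{cases}\phi_j(y)&\text{if } y<\Phi_n(n),\\ \phi_i(y)&\text{otherwise.}\end{cases}$$

Define the deadline

$$B(i,j,n,x)=\mathcal O(\Phi_e,\max\{i,e,x\}),\qquad\text{where } e=s(i,j,n).$$

$B$ is partial recursive: run the algorithm for $\mathcal O$, computing the values of $\Phi_e$ as they are requested.

Say that a partial function $f$ *refutes* $i$ if there are $j,n,x$ such that

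(a) $n\in K$, and $\phi_j(y)$ and $f(y)$ are defined and equal for all $y<\Phi_n(n)$;

(b) $f(x)$ and $B(i,j,n,x)$ are defined, and $i$ does not yield $f(x)$ at $x$ within $B(i,j,n,x)$ steps.

When (a) and (b) hold, this can be confirmed in finite time from any enumeration of $f$. The machine is:

> M[f] = "Begin at stage 0.
>
> *Stage i:* Conjecture $i$. While continuing to read and store inputs, dovetail over all triples $(j,n,x)$. On confirming (a) and (b) for one of them, pass to stage $i+1$."

M is obtained effectively from $\mathcal O$. It converges to the least index that $f$ does not refute, and it diverges if there is none. In particular, it is order independent. Now let $f\in R$.

*A compression index $i$ for $f$ is not refuted.* Suppose (a) holds. Since $\phi_i=f$, we have $\phi_{s(i,j,n)}=f$. Hence $\Phi_i(x)\le B(i,j,n,x)$ for every $x$, and (b) fails.

*Every $i$ with $\phi_i\ne f$ is refuted.* Choose $x$ such that $\phi_i(x)$ is undefined or differs from $f(x)$, and let $j$ be any index for $f$. The set

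$$W=\{n\mid B(i,j,n,x)\text{ is defined}\}$$

is recursively enumerable. If $n\notin K$, then $\phi_{s(i,j,n)}=\phi_j$ is total, so $\Phi_{s(i,j,n)}\in R$, and so $n\in W$. Therefore $W$ also contains some $n\in K$. For this $n$, (a) holds by the choice of $j$, and (b) holds by the choice of $x$.

By the second claim, any limit of M on $f$ is an index for $f$, so M is strong on R. By the first, M has a limit whenever $f$ is everywhere $\mathcal O$-compressed. This proves part 1.

**2.** Let $M_t(h)$ be the latest output of M after $t$ steps on the input $(0,h(0)),(1,h(1)),\ldots$. If there has been no output, put $M_t(h)=t$. Each request counts as a step, so $M_t(h)$ can be computed from $h(0),\ldots,h(t-1)$. For total $h$, M converges to $i$ on this input iff $M_t(h)=i$ for all large $t$. Define

> T(g,j,k,x) = "Output the least $t\ge k$ for which one of the following holds, testing them in this order:
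>
> (i) $g(y)\ne\Phi_j(y)$ for some $y<t$;
>
> (ii) $M_t(\phi_j)\ne M_k(\phi_j)$;
>
> (iii) $\Phi_c(x)\le t$, where $c=p(M_k(\phi_j),k)$."

Test (i) is decidable from $g(0),\ldots,g(t-1)$. If (i) is false, then $\phi_j$ is defined below $t$, so (ii) and (iii) can be decided as well. Hence

$$\mathcal O(g,m)=\max\{T(g,j,k,x)\mid j,k,x\le m\}$$

is a recursive operator, obtained effectively from M.

*$\mathcal O$ is general recursive.* Let $g$ be total, and suppose that (i) and (ii) are false for all $t\ge k$. Then $\Phi_j=g$, so $\phi_j\in R$, and M converges on $\phi_j$ to $M_k(\phi_j)$. As M is strong on R, this limit is an index for $\phi_j$. So $\phi_c$ is total, and (iii) eventually holds. Thus every search for $t$ ends.

*Each $f\in R$ that M can identify is everywhere $\mathcal O$-compressed.* Choose $k$ such that $M_t(f)=M_k(f)$ for all $t\ge k$. Then $c=p(M_k(f),k)$ is an index for $f$. Given any index $j$ for $f$ and any $x$, put $m=\max\{c,j,x\}$, and note that $k\le c\le m$. In the computation of $T(\Phi_j,j,k,x)$, neither (i) nor (ii) ever holds, so the search ends by (iii). Therefore

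$$\Phi_c(x)\le T(\Phi_j,j,k,x)\le\mathcal O(\Phi_j,m),$$

and $c$ is a compression index for $f$. ∎

## 3. An Application

The proof of part 1 never asks how much of its argument $\mathcal O$ reads. It therefore applies to deadlines computed in any way from the text of the rival program.

**Corollary.** *Let $b$ be a partial recursive function such that $b(i,e,x)$ is defined whenever $\phi_e$ is total. Let S be the set of $f\in R$ that have an index $i$ with $\Phi_i(x)\le b(i,e,x)$ for every index $e$ for $f$ and every $x$. Then one machine strong on R can identify all members of S, and they are all everywhere $\mathcal O$-compressed for one general recursive $\mathcal O$.*

**Proof.** Repeat the proof of part 1 with $B(i,j,n,x)=b(i,s(i,j,n),x)$. The inequality assumed for $i$ gives the first claim. The assumption on the domain of $b$ puts the complement of $K$ in $W$, which gives the second. Now apply part 2. ∎

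## 4. Conclusion

The main saving is in part 1. The proof in [1] first defines a function $\Delta\mathcal O$, which measures how much of its argument the operator reads, and establishes three properties of it. A lemma then uses the recursion theorem and padding to build a program that decides where to switch from $\phi_j$ to $\phi_i$ by applying $\Delta\mathcal O$ to its own step-counting function and its own index. Finally, the machine runs separate tests for wrong answers and for late ones. The present proof has no $\Delta\mathcal O$, no lemma, and no recursion theorem or padding in part 1. Its patch $s$ is a definition by cases that does not depend on $\mathcal O$, and one test catches both kinds of error. The only diagonal argument left is the one for the halting problem, given in full in Section 1.

Switching programs at a halting time is an old device. It is familiar from proofs of the Rice–Shapiro theorem [8], and related constructions underlie the continuity theorem of Kreisel, Lacombe and Shoenfield [6] and Lemma 3.1 of Hoyrup and Rojas [5]. Our contribution is the observation that it can replace the Blums' patching lemma.

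The idea of part 2 belongs to [1]: wait for a wrong step count, a change of mind, or a halting computation. We have only condensed the preliminary rebuilding of M and the cancellation procedure into a single search.

The theorem also appears in the journal paper [2]. Zeugmann [9] gives characterizations by fastest programs for other kinds of identification, and [10] surveys the subject. We know of no earlier proof along the present lines, although the detailed comparison above has been made only with [1].

## References

1. Blum, L. and Blum, M., Inductive Inference: A Recursion Theoretic Approach. Memorandum ERL-M386, Electronics Research Laboratory, University of California, Berkeley, 1973.

2. Blum, L. and Blum, M., Toward a Mathematical Theory of Inductive Inference. Information and Control 28 (1975), 125–155.

3. Blum, M., A Machine-Independent Theory of the Complexity of Recursive Functions. J. ACM 14 (1967), 322–336.

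4. Gold, E. M., Language Identification in the Limit. Information and Control 10 (1967), 447–474.

5. Hoyrup, M. and Rojas, C., On the Information Carried by Programs about the Objects They Compute. arXiv:1409.6977 (2014).

6. Kreisel, G., Lacombe, D. and Shoenfield, J. R., Partial Recursive Functionals and Effective Operations. In Constructivity in Mathematics (A. Heyting, ed.), North-Holland, Amsterdam, 1959, 290–297.

7. Rogers, H., Jr., Gödel Numberings of Partial Recursive Functions. J. Symbolic Logic 23 (1958), 331–341.

8. Rogers, H., Jr., Theory of Recursive Functions and Effective Computability. McGraw-Hill, New York, 1967.

9. Zeugmann, T., A-Posteriori Characterizations in Inductive Inference of Recursive Functions. Elektronische Informationsverarbeitung und Kybernetik 19 (1983), 559–594.

10. Zeugmann, T. and Zilles, S., Learning Recursive Functions: A Survey. Theoretical Computer Science 397 (2008), 4–56.
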